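# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR A NONPARAMETRIC ESTIMATOR OF BOUNDARY MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Armendáriz, Cuevas and Fraiman (2009) proved a central limit theorem for an estimator of the boundary Minkowski content of a compact body $G\subset\mathbb R^d$, based on a uniform sample inside $G$ and a much larger one outside. They assume that the complement of $G$ is standard along the boundary, that the inner $\varepsilon$-strip has volume linear in $\varepsilon$ up to $O(\varepsilon^2)$, and that the sample sizes and the smoothing parameter obey certain growth conditions. We give a short proof under the same shape conditions and weaker growth conditions, which contain no logarithms. The estimator is dominated by a rescaled binomial variable, and Fubini's theorem shows that the two have nearly the same mean.

*Keywords:* Minkowski content; nonparametric set estimation; central limit theorem

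2020 Mathematics Subject Classification: Primary 60D05; Secondary 62G20, 60F05

## 1. Introduction

The size of the boundary of a body can be read from the volume of a thin strip along it. Let $G\subset(0,1)^d$, $d\ge2$, be a compact set with boundary $\Gamma$ and Lebesgue measure $\mu(G)>0$, and put $G^c=[0,1]^d\setminus G$. Write $B(x,\varepsilon)$ for the closed ball of radius $\varepsilon$ about $x$, and $B(A,\varepsilon)=\bigcup_{x\in A}B(x,\varepsilon)$. The *Minkowski content* of $\Gamma$ is

$$L_0=\lim_{\varepsilon\to0}\frac{\mu(B(\Gamma,\varepsilon))}{2\varepsilon},\tag{1}$$

and its one-sided version is

$$L_0^-=\lim_{\varepsilon\to0}L(\varepsilon),\qquad\text{where }L(\varepsilon)=\frac{\mu(B(G^c,\varepsilon)\cap G)}{\varepsilon}.\tag{2}$$

For sufficiently regular sets both limits exist and give the perimeter ($d=2$) or the surface area ($d=3$).

Cuevas, Fraiman and Rodríguez-Casal [4] proposed to estimate $L_0$ from random points labelled as lying inside or outside $G$. Faster rates under smoothness restrictions were obtained in [9], and consistency under weaker shape conditions in [3]. Other estimators use Delaunay triangulations [8] or cuts in random geometric graphs [6]; the latter paper includes a central limit theorem for smooth sets.

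We are concerned with the main theorem of Armendáriz, Cuevas and Fraiman [1, Theorem 2]. It establishes the asymptotic normality of an estimator which counts the inner sample points lying close to some outer sample point. Their proof, the only one we know of, conditions on the outer sample and expands a Laplace transform. A covering of $\Gamma$ and the Borel–Cantelli lemma give the convergence of the random conditional variance. A second covering, at a finer scale, controls the random centering.

Our contribution is to replace these steps by one inequality between expectations. The estimator never exceeds the statistic that counts all inner points in the strip $B(G^c,\varepsilon)\cap G$. That count is binomial, so it is asymptotically normal. Since the two statistics are ordered, their $L^1$ distance is the difference of their means, which can be bounded in a few lines. The argument keeps the shape hypotheses of [1] and removes the logarithms from its growth conditions.

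Two ingredients come from earlier work. The binomial statistic appears, up to a constant factor, in [1, Section 3], as a benchmark in an informal discussion of rates. The first-moment method (domination, Fubini's theorem, and a bound on the probability of an empty ball) is that of [4, Theorem 2 and Corollary 1]. Those results concern a two-sided estimator, and assume that $\varepsilon\mapsto\mu(B(\Gamma,\varepsilon))$ has a derivative near $0$ which is continuous at $0$. No differentiability is assumed in [1]. We avoid it by reading the empty-ball bound as the tail of an auxiliary random variable, which is a probabilistic form of integration by parts. No result of [1] or [4] is used in the proofs.

Section 2 fixes the model and the hypotheses, Section 3 contains the statements, and Section 4 the proofs.

## 2. Model and hypotheses

### 2.1. Sampling model and estimators

Let $m=m(n)$ be positive integers and let $\varepsilon_n>0$ be smoothing parameters. We use the two designs of [1], with the names given there.

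**M2.** The variables $X_1,\dots,X_n,Y_1,\dots,Y_m$ are independent. Each $X_i$ is uniform on $G^c$ and each $Y_j$ is uniform on $G$.

**M1′.** Independent points $Z_1,Z_2,\dots$, uniform on $[0,1]^d$, are observed with their labels $\delta_i=\mathbf 1_{\{Z_i\in G\}}$. Sampling stops at the first time $N$ by which at least $n$ points have fallen in $G^c$ and at least $m$ in $G$. The $X_i$ are the first $n$ points in $G^c$, and the $Y_j$ are the first $m$ points in $G$.

Since $0<\mu(G)<1$, the time $N$ is almost surely finite. Given all the labels, the $Z_i$ are independent and uniform on $G$ or on $G^c$, according to their labels, and the labels determine which points are retained. Hence the $X_i$ and $Y_j$ of M1′ have the joint law prescribed by M2.

Let $H_n=\bigcup_{i=1}^nB(X_i,\varepsilon_n)$ be the Devroye–Wise estimator [5] of $G^c$. When $\mu(G)$ is known, $L_0$ is estimated by

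$$A_n=\frac{\mu(G)}{m\varepsilon_n}\sum_{j=1}^m\mathbf 1_{\{Y_j\in H_n\}}.\tag{3}$$

Under M1′ the volume can be estimated as well, and we set

$$\hat\mu(G)=\frac1N\sum_{i=1}^N\delta_i,\qquad \hat L_n=\frac{\hat\mu(G)}{\mu(G)}A_n,\qquad \hat C_n=\frac{\hat L_n}{\hat\mu(G)^{(d-1)/d}}.$$

These three statistics do not involve $\mu(G)$, which cancels in $\hat L_n$. The last one estimates the contour index $C_0=L_0/\mu(G)^{(d-1)/d}$.

### 2.2. Hypotheses

We keep the numbering of [1]. Three hypotheses concern the shape of $G$.

**(H0)** The limits (1) and (2) exist, and $L_0=L_0^-<\infty$.

**(H1)** (Standardness.) There is a $K>0$ such that $\mathrm P(X_1\in B(z,t))\ge K\mu(B(z,t))$ for all sufficiently small $t>0$, uniformly in $z\in\Gamma$.

**(H3)** $|L(t)-L_0|=O(t)$ as $t\to0$.

Hypothesis (H0) only serves to identify the constant $L_0$. The other two provide constants $c,C,t_0>0$, fixed from now on, such that

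$$\mathrm P(X_1\in B(z,t))\ge ct^d\quad\text{and}\quad|L(t)-L_0|\le Ct\qquad\text{for }z\in\Gamma,\ 0<t\le t_0.\tag{4}$$

The remaining hypotheses of [1] are growth conditions as $n\to\infty$.

**(H2)** $\varepsilon_n\to0$, $\ m\varepsilon_n/\log n\to\infty$, and $n\varepsilon_n^d/\log n\to\infty$.

**(H4)** $m\varepsilon_n^3\to0$.

**(H5)** $n^{-1}(m/\varepsilon_n)^{d/2}\log(m/\varepsilon_n)\to0$.

In their place we need only the following.

**(R)** $m\varepsilon_n\to\infty$, $\ m\varepsilon_n^3\to0$, and $n^{-1}(m/\varepsilon_n)^{d/2}\to0$.

Conditions (H2), (H4) and (H5) imply (R), because $\varepsilon_n\to0$ gives $\log(m/\varepsilon_n)\to\infty$. Note also that the first two parts of (R) force $\varepsilon_n\to0$.

## 3. Asymptotic results

We write $\xrightarrow{w}$ for convergence in distribution as $n\to\infty$, and $\mathcal N(0,\sigma^2)$ for the centered normal law with variance $\sigma^2$. The following theorem contains [1, Theorem 2].

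**Theorem 1.** *Assume (H0), (H1), (H3) and (R); this is the case, in particular, if (H0)–(H5) hold. Then, under M2,*

$$\sqrt{m\varepsilon_n}\,(A_n-L_0)\xrightarrow{w}\mathcal N(0,\mu(G)L_0),\tag{5}$$

*and, under M1′,*

$$\sqrt{m\varepsilon_n}\,(\hat L_n-L_0)\xrightarrow{w}\mathcal N(0,\mu(G)L_0).\tag{6}$$

The result for the contour index, [1, Corollary 2], extends in the same way.

**Corollary 1.** *Assume (H0), (H1), (H3) and (R). Then, under M1′,*

$$\sqrt{m\varepsilon_n}\,(\hat C_n-C_0)\xrightarrow{w}\mathcal N\big(0,L_0\,\mu(G)^{(2-d)/d}\big).\tag{7}$$

We add two comments.

*The range of rates.* Let $r_n\to\infty$ with $r_n=o(n^{1/(2d)})$. The choice $\varepsilon_n=n^{-1/(2d)}$, $m=\lceil r_n^2/\varepsilon_n\rceil$ satisfies (R) and gives $\sqrt{m\varepsilon_n}\sim r_n$. For $r_n=n^{1/(2d)}/\log\log n$, the expression in (H5) has order $\log n/(\log\log n)^d$ and diverges. Thus (R) is strictly weaker than the growth conditions of [1].

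*The absence of logarithms.* The logarithm in (H5) pays for a union bound, which ensures that every point of $\Gamma$ has an outer sample point nearby. The estimator only depends on how many inner points $H_n$ misses, and the expected number of these can be bounded one point at a time. The logarithms in (H2) serve the almost sure consistency in [1, Theorem 1], which we neither use nor claim under (R).

## 4. Proofs

We write $\varepsilon=\varepsilon_n$ and take $n$ large enough that $\varepsilon\le t_0$. Two classical facts about independent variables will be used.

*Lindeberg's theorem for bounded summands* [2, Theorem 27.2]. Let $T_n$ be a finite sum of independent centered variables, each bounded in absolute value by a constant $b_n$. If $b_n\to0$ and $\operatorname{var}T_n\to\sigma^2<\infty$, then $T_n\xrightarrow{w}\mathcal N(0,\sigma^2)$. (For $\sigma=0$ this is Chebyshev's inequality.)

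*The Hájek–Rényi inequality* [7]. If $S_k$ are the partial sums of independent, identically distributed, centered variables of variance $v$, then, for $t>0$,

$$\mathrm P\Big(\sup_{k\ge m}\frac{|S_k|}{k}>t\Big)\le\frac v{t^2}\Big(\frac1m+\sum_{k>m}\frac1{k^2}\Big)\le\frac{2v}{mt^2}.\tag{8}$$

The second fact is needed only to handle the random sample size $N$ in M1′.

### 4.1. Proof of Theorem 1

Replacing $H_n$ in (3) by the deterministic set $B(G^c,\varepsilon)$ gives

$$\tilde A_n=\frac{\mu(G)}{m\varepsilon}\sum_{j=1}^m\mathbf 1_{\{Y_j\in B(G^c,\varepsilon)\}}.$$

The indicators are independent, with mean $p_n=\varepsilon L(\varepsilon)/\mu(G)$, so $\mathrm E\tilde A_n=L(\varepsilon)$.

**Lemma 1.** *Under M2 and (4), for $\varepsilon\le t_0$,*

$$\mathrm E|\tilde A_n-A_n|\le2C\varepsilon+\frac{L_0}{\varepsilon\,(cn)^{1/d}}.$$

*Proof.* Let $\rho(y)$ be the distance from $y$ to $\Gamma$. Let $W$ be a positive random variable with $\mathrm P(W>t)=e^{-cnt^d}$ for $t\ge0$. Then $W^d$ is exponential with mean $1/(cn)$, so $\mathrm EW\le(cn)^{-1/d}$ by Jensen's inequality.

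First, for every $y\in G$,

$$\mathrm P(y\in H_n)\ge\mathrm P(W\le\varepsilon-\rho(y)).\tag{9}$$

Indeed, put $t=\varepsilon-\rho(y)$. If $t\le0$, the right-hand side vanishes. If $t>0$, let $z\in\Gamma$ be a point nearest to $y$. Then $B(z,t)\subset B(y,\varepsilon)$, so $y\notin H_n$ implies that no $X_i$ lies in $B(z,t)$. By (4), this has probability at most $(1-ct^d)^n\le\mathrm P(W>t)$.

Second, for every real $s\le\varepsilon$,

$$\mu\{y\in G:\rho(y)\le s\}\ge L_0s-C\varepsilon^2.\tag{10}$$

This is trivial for $s\le0$. For $s>0$ the set on the left contains $B(G^c,s)\cap G$, since a segment from $G$ to $G^c$ meets $\Gamma$. Its measure is therefore at least $sL(s)\ge L_0s-Cs^2$, by (4).

Now use the independence of the two samples, then (9) with Fubini's theorem, and then (10) with $s=\varepsilon-W$:

$$\varepsilon\,\mathrm EA_n=\int_G\mathrm P(y\in H_n)\,dy\ \ge\ \mathrm E\,\mu\{y\in G:\rho(y)\le\varepsilon-W\}\ \ge\ L_0(\varepsilon-\mathrm EW)-C\varepsilon^2.$$

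Finally, $H_n\subset B(G^c,\varepsilon)$ gives $A_n\le\tilde A_n$. Hence

$$\mathrm E|\tilde A_n-A_n|=L(\varepsilon)-\mathrm EA_n\le2C\varepsilon+\frac{L_0\,\mathrm EW}{\varepsilon},$$

and the bound on $\mathrm EW$ proves the lemma. ∎

*Proof of (5).* The variable $T_n=\sqrt{m\varepsilon}\,(\tilde A_n-L(\varepsilon))$ is a sum of $m$ independent centered terms, each bounded in absolute value by $1/\sqrt{m\varepsilon}\to0$. Its variance is

$$\frac{\mu(G)^2p_n(1-p_n)}{\varepsilon}=\mu(G)L(\varepsilon)(1-p_n)\to\mu(G)L_0.$$

By Lindeberg's theorem, $T_n\xrightarrow{w}\mathcal N(0,\mu(G)L_0)$. Moreover, by Lemma 1, (4) and (R),

$$\mathrm E\big|\sqrt{m\varepsilon}\,(A_n-L_0)-T_n\big|\le3C\sqrt{m\varepsilon^3}+L_0\left(\frac{(m/\varepsilon)^{d/2}}{cn}\right)^{1/d}\to0.$$

Slutsky's lemma gives (5).

*Proof of (6).* By Subsection 2.1, (5) also holds under M1′. In particular, $A_n\to L_0$ in probability. Put $S_k=\sum_{i\le k}(\delta_i-\mu(G))$, so that $\hat\mu(G)-\mu(G)=S_N/N$. Since $N\ge m$ and $\operatorname{var}\delta_1\le1/4$, inequality (8) gives, for every $\eta>0$,

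$$\mathrm P\big(\sqrt{m\varepsilon}\,|\hat\mu(G)-\mu(G)|>\eta\big)\le\frac{\varepsilon}{2\eta^2}\to0.$$

Therefore

$$\sqrt{m\varepsilon}\,(\hat L_n-A_n)=\frac{A_n}{\mu(G)}\,\sqrt{m\varepsilon}\,\big(\hat\mu(G)-\mu(G)\big)\to0\quad\text{in probability},\tag{11}$$

and (6) follows from (5). ∎

### 4.2. Proof of Corollary 1

Put $q=\hat\mu(G)/\mu(G)$, so that $\hat L_n=qA_n$ and $\mu(G)^{(d-1)/d}\hat C_n=q^{1/d}A_n$. Since $|q^{1/d}-1|\le|q-1|$, we have

$$\big|\mu(G)^{(d-1)/d}\hat C_n-A_n\big|\le|\hat L_n-A_n|.$$

By (5) and (11), it follows that $\mu(G)^{(d-1)/d}\sqrt{m\varepsilon}\,(\hat C_n-C_0)\xrightarrow{w}\mathcal N(0,\mu(G)L_0)$. Dividing by $\mu(G)^{(d-1)/d}$ gives (7). ∎
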